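# Weighted A\*'s Suboptimality Bound is Tight to Within a Factor of Two on Large Sliding-Tile Puzzles

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted A\* (wA\*) with weight $W$ returns a solution costing at most $W$ times optimal. Holte, Majadas, Pozanco and Borrajo found that its suboptimality on standard benchmarks rarely exceeds $\sqrt W$, and that their post hoc F bound often removes much of the discrepancy. We show that neither finding can be turned into a guarantee for the sliding-tile puzzle with Manhattan Distance, if the board size is unrestricted. For every $W>1$, with any tie-breaking and with or without reopening, the supremum of wA\*'s suboptimality on this puzzle is at least
$$W-\frac{(W-1)^3}{2(W^2+1)}.$$
This always exceeds $(W+1)/2$, and it is at least $0.95W$ when $W\le2$. We then construct problems on which wA\* with reopening is within $1+\varepsilon$ of optimal, yet the F bound, and every other bound that treats the state space as a black box, is at least $W-\varepsilon$. By contrast, on the pancake puzzle with the GAP heuristic, the suboptimality and the F bound are at most 3 for every $W$.

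## 1 Introduction

wA\* (Pohl 1970) orders its open nodes by $g+Wh$. If $h$ is admissible, the cost $C$ of its solution is at most $W$ times the optimal cost $C^*$. If $h$ is consistent, this holds even without reopening closed states (Likhachev, Gordon, and Thrun 2003).

It is easy to make $C/C^*$ equal $W$ when one is free to design both the graph and the heuristic. The evidence from benchmark domains looks very different. Korf (1993) reported that, for small $W$, solution lengths on the 15-puzzle increase only slowly with $W$. In a much larger study, Holte et al. (2019) found $C/C^*$ to be below $\sqrt W$ on nearly all problems. They also introduced the F bound, which is computed after the search and was often much closer to $C/C^*$ than $W$ was. Other bounds computed from the search itself are given by Hansen and Zhou (2007) and Chen et al. (2019).

A benchmark like the sliding-tile puzzle has unit costs, reversible moves, bounded degree and a fixed, consistent heuristic. One might hope that this structure implies a much better guarantee than $W$, or guarantees the accuracy of the F bound. We know of no earlier result that settles either question.

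Our main contribution (Sections 3 and 4) is a family of sliding-tile problems showing that no guarantee valid for all board sizes can improve on $W$ by a factor of two. For $W$ near 1 there is almost no room for improvement at all.

We then show (Section 5) that on the same puzzle the F bound can overestimate $C/C^*$ by a factor arbitrarily close to $W$, which is the largest error possible.

Finally (Section 6), we show that neither failure grows with $W$ on the pancake puzzle with the GAP heuristic, the other puzzle that Holte et al. tested.

## 2 Preliminaries

Fix $W>1$ and let
$$\lambda=\frac{W+1}{W-1},\qquad\text{so that}\qquad (W-1)(\lambda-1)=2 .$$

Moves cost 1. A node is a path from the start state, and its $g$-value is its length. We write $f=g+h$ and $f^W=g+Wh$.

On each iteration wA\* selects a node on Open with minimum $f^W$, breaking ties arbitrarily. It returns the node if its state is the goal, and otherwise expands it. A generated node is discarded if its state has already been generated with a $g$-value that is no larger. Without reopening, it is also discarded if its state has been expanded. Otherwise it goes on Open, replacing any open node for the same state.

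Let $F$ be the largest $f^W$-value of a selected node, and let $g_{min}$ be the smallest $g$-value on Open at the beginning of an iteration that selects such a node. For wA\* with reopening, the F bound of Holte et al. is
$$\frac{C}{C^*}\le\frac{CW}{F+(W-1)g_{min}} .$$

The following standard kind of observation holds with or without reopening.

**Lemma 1.** *Suppose wA\* has just expanded state $w_0$ with $g$-value $\gamma$. Let $w_0,w_1,\dots,w_e$ be a path of distinct states, where $w_1,\dots,w_e$ have never been selected. Let $\theta_j=\gamma+j+Wh(w_j)$, and suppose $\theta_1\le\dots\le\theta_{e-1}$. Then every node selected from now on, up to and including the first selection of $w_e$, has $f^W\le\max_{j\ge1}\theta_j$.*

*Proof:* We maintain the invariant that each $w_j$ with $j<e$ that has been selected has been expanded with $g\le\gamma+j$. Let $w_i$ be the first state on the path not yet selected. By the invariant it is on Open with $g\le\gamma+i$, so the next node selected has $f^W\le\theta_i$. If that is the first selection of some $w_j$ with $i\le j<e$, then $\theta_i\le\theta_j$ gives $g\le\gamma+j$. ∎

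**The sliding-tile puzzle.** The cells of the $N\times N$ board are pairs $p=(x,y)$ with $0\le x,y<N$, and $|\cdot|$ is the $L_1$ norm. In the goal the blank is at the origin and each tile is at its *home*. The heuristic $h$ is Manhattan Distance, the sum of the tiles' distances from home.

A move is *good* if it lowers $h$ by 1 and *bad* if it raises $h$ by 1. Good moves leave $f$ unchanged and bad moves raise it by 2. A solution with $B$ bad moves therefore costs $h(start)+2B$.

## 3 Setup of the Construction

Our problems consist of small cyclic displacements of tiles on an otherwise solved board. Demaine and Rudoy (2018) used isolated 3-cycles in this way to reduce the rectilinear Steiner tree problem to the puzzle. From them we take this idea and the use of a blank that retraces its steps to repair the tiles it has disturbed. We use longer cycles, whose lengths and positions control the order of wA\*'s search.

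A **ring** is a $2\times a$ or $a\times2$ rectangle of cells, with $a\ge2$. We list its $L=2a$ cells around the boundary as $c_0,\dots,c_{L-1}$, starting from the lower left corner $c_0$, which we call the **gate**. The ring is **intact** if

- $c_0$ holds its own tile,
- $c_{j+1}$ holds the tile whose home is $c_j$, for $1\le j\le L-2$, and
- $c_1$ holds the tile whose home is $c_{L-1}$.

The tile at $c_1$ is at distance 2 from home, so an intact ring contributes exactly $L$ to $h$. Once the blank has stepped onto the gate, it can make a **lap** $c_0,c_1,\dots,c_{L-1},c_0$. These $L$ moves are all good and put the correct tiles in $c_1,\dots,c_{L-1}$.

Disjoint rings $K_1,\dots,K_m$, where the gate of $K_1$ is the origin, define a start state. The blank is at the origin, $K_1$ is otherwise arranged as above, the other rings are intact, and all remaining tiles are home. If $K_i$ has $L_i$ cells, then $h(start)=H=\sum_i L_i$.

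Let $p_i$ be the gate of $K_i$. A **trail** $P_i$ is a shortest path of cells from the origin to $p_i$ that avoids $K_{i+1},\dots,K_m$. Let $P_i^+$ be $P_i$ extended by the cell $c_{L_i-1}$ of $K_i$, and let $D_i=P_i\cup K_i$. For cells $d$ and $q$ define
$$\beta(d,q)=|q|+(\lambda-1)|q-d| .$$
Up to scaling and an additive constant, this will be a lower bound on the $f^W$-value of reaching $q$ after leaving $D_i$ at $d$.

A **layout** is a sequence of rings as above, with trails, that satisfies the following for every $i<m$.

- **(L1)** $P_{i+1}$ follows $P_i^+$ up to some cell $z_i$ and then goes straight for $e_i\ge1$ steps. We call $b_i=\beta(z_i,p_{i+1})$ the **barrier** of $K_i$.
- **(L2)** $b_i<|p_i|+L_i$.
- **(L3)** Among pairs $(d,q)$ with $d\in D_i$ and $q\in K_{i+1}\cup\dots\cup K_m$, the pair $(z_i,p_{i+1})$ is the unique minimizer of $\beta$.

Informally, (L3) makes $K_{i+1}$ the most attractive ring after $K_i$. (L2) says that solving $K_i$ lowers $f^W$ enough that wA\* never reconsiders an earlier choice.

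**Proposition 2.** *On any layout, with any tie-breaking and with or without reopening, wA\* returns a solution of cost $C=H+2\sum_{i<m}e_i$.*

The proof is in Appendix A.

```
y=6   2 2 . . . . .
      2 2 . . . . .
      2 2 . . . . .
      2 2 . . . . .
      2 2 . . . . .
      1 1 1 1 1 3 3
y=0   1 1 1 1 1 3 3
```
*Figure 1: A layout for $W=3$. Cells are labelled by their rings.*

In Figure 1, $H=24$ and the lap of $K_1$ starts along the $x$-axis. One solution interrupts this lap at $(4,0)$ to solve $K_3$ and at $(0,1)$ to solve $K_2$. It costs 28. However, entering $K_3$ from $(4,0)$ gives $f^W=68$, while passing it by and entering $K_2$ gives only 58. So wA\* solves $K_2$ first, and must then walk from the origin back out to $K_3$. Here $e_1=1$, $e_2=5$ and $C=36$.

## 4 How Close to $W$ Can $C/C^*$ Be?

Let
$$\tau(W)=W-\frac{(W-1)^3}{2(W^2+1)} .$$

**Theorem 3.** *For every $W>1$ and $\varepsilon>0$ there are a board size $N$ and a solvable $N\times N$ sliding-tile problem on which wA\* with Manhattan Distance returns a solution with $C/C^*\ge\tau(W)-\varepsilon$. This holds with any tie-breaking and with or without reopening. Moreover, $C^*\le(1+\varepsilon)h(start)$.*

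Since $(W-1)^2<W^2+1$, we have $\tau(W)>(W+1)/2>\sqrt W$. For the weights used by Holte et al. the values are:

| $W$ | 1.2 | 1.5 | 2 | 4 | 8 | 16 |
|---|---|---|---|---|---|---|
| $\sqrt W$ | 1.095 | 1.225 | 1.414 | 2 | 2.828 | 4 |
| $\tau(W)$ | 1.198 | 1.481 | 1.9 | 3.206 | 5.362 | 9.434 |

The construction extends Figure 1 in two ways. First, rings are placed end to end along both axes, with geometrically growing lengths. An efficient solution steps from each ring into its neighbour, whereas wA\* alternates between the axes. Second, the long rings are recursively replaced by copies of this arrangement.

### 4.1 Roads

Let $r_0=0$, $r_1=\lceil\lambda\rceil$, and $r_{i+1}=\lfloor\lambda r_i\rfloor+1$ for $i\ge1$. Let $\eta=1/(4\lambda^3)$. For $i\ge1$,
$$r_{i+1}-1\le\lambda r_i<r_{i+1}\le2\lambda r_i,\qquad \max(1,\eta r_{i+2})\le r_i/\lambda. \tag{1}$$

A **road** of integer length $\Delta\ge2$ is either plain or split. The **plain** road is the single ring $[0,\Delta)\times\{0,1\}$, with $c_{L-1}=(0,1)$.

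A **split** road has an even *order* $k\ge2$, which must satisfy $r_{k+1}\le\eta\Delta$. It consists of pieces $J_0,\dots,J_k$:

- for $i\le k-2$, $J_i$ is a road of length $r_{i+2}-r_i$;
- $J_{k-1}$, the **spur**, is the plain road of length $\lfloor(r_{k+1}-r_{k-1})/2\rfloor+1$;
- $J_k$ is a road of length $\Delta-r_k$.

For even $i$, $J_i$ is translated to start at $o_i=(r_i,0)$. For odd $i$, it is reflected in the diagonal and translated to start at $o_i=(0,r_i)$. The rings are listed piece by piece. The trail of a ring in $J_i$ follows the axis to $o_i$ and then follows the ring's trail within $J_i$. The piece $J_0$ is too short to be split, so it is always plain.

**Lemma 4.** *Every road is a layout. If its length is $\Delta$, then*

*(a) its rings and trails lie in the box $0\le x<\Delta$, $0\le y\le\max(1,\eta\Delta)$;*

*(b) all its barriers are less than $\Delta-1$;*

*(c) its last ring is $[a,\Delta)\times\{0,1\}$ for some $a$.*

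*Proof:* We use induction on $\Delta$. Plain roads are immediate, so consider a split road. When discussing $J_i$, write cells as $(u,v)$, with $u$ measured along that piece's axis and $v$ across it. By (a) and (1), for $1\le i\le k-1$ the box of $J_i$ satisfies
$$r_i\le u<r_{i+2},\qquad v\le r_i/\lambda\le u/\lambda. \tag{2}$$
The box of $J_0$ has $x<r_2$ and $y\le1$. The box of $J_k$ has $x\ge r_k$.

Pieces on the same axis thus occupy disjoint ranges of $u$. The odd pieces lie strictly above the diagonal, with $y\ge2$ and $x<r_k$, so they miss the even pieces and the $x$-axis. The only even piece that meets the $y$-axis is $J_0$. Hence the pieces' boxes are disjoint and no trail meets a later ring. The odd pieces have $y<r_{k+1}\le\eta\Delta$, which gives (a). Property (c) is inherited from $J_k$.

There are three kinds of transition from a ring to the next, and each satisfies (L1).

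- Within $J_i$, the barrier is $r_i$ plus its value in the untranslated piece. By (b), it is less than $r_{i+2}-1\le\lambda r_{i+1}$ if $i\le k-2$, and less than $\Delta-1$ if $i=k$.
- From $J_0$ to $J_1$, we have $z=(0,1)$ and $e=r_1-1$. The barrier is $\lambda r_1-(\lambda-1)$.
- From $J_i$ to $J_{i+1}$ with $i\ge1$, $z$ is the origin and $e=r_{i+1}$. The barrier is $\lambda r_{i+1}$.

So for $i<k$, the barrier $b$ of every ring of $J_i$ satisfies
$$b\le\lambda r_{i+1}<r_{i+2}\le\eta\Delta<\Delta-1. \tag{3}$$
This proves (b).

Within a piece, (L2) is inherited, since translation adds $r_i$ to both sides. For $i<k$, the last ring of $J_i$ has $|p|+L\ge r_{i+2}$. This follows from (c) if $i\le k-2$ and from the spur's length if $i=k-1$. Together with (3), this gives (L2) between pieces.

For (L3), fix a ring of $J_i$ with barrier $b$. Let $d$ be a cell of that ring or its trail, and let $q$ be a cell of a later ring.

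**Case 1. $q$ is in $J_i$.** If $d$ is on the axis before $o_i$, then $\beta(d,q)>\beta(o_i,q)$, and $o_i$ is on the trail. For every other $d$, the induction hypothesis applies.

**Case 2. $q$ is in $J_j$ with $j\ge i+2$.** Then $\beta(d,q)\ge|q|\ge r_{i+2}>b$.

**Case 3. $q$ is in $J_{i+1}$.** In the coordinates of $J_i$, write $q=(u,v)$ and $d=(u',v')$. Then $v\ge r_{i+1}$ and
$$\beta(d,q)\ge\lambda v+u+(\lambda-1)|u-u'|-(\lambda-1)v'. \tag{4}$$

If $i=0$ then $v'\le1$, so $\beta(d,q)\ge\lambda r_1-(\lambda-1)=b$. Equality requires $d=(0,1)$ and $q=o_1$.

If $i\ge1$ then $v'\le u'/\lambda$, either by (2) or because $d$ is on the axis. When $u'>0$,
$$u+(\lambda-1)|u-u'|\ \ge\ \min(1,\lambda-1)\,u'\ >\ \frac{\lambda-1}{\lambda}\,u'\ \ge\ (\lambda-1)v',$$
so (4) gives $\beta(d,q)>\lambda r_{i+1}$. When $u'=0$, $d$ is the origin and $\beta(d,q)=\lambda|q|\ge\lambda r_{i+1}$, with equality only for $q=o_{i+1}$. This is the required pair if our ring is the last one in $J_i$. If it is not the last one, then $b<\lambda r_{i+1}$. ∎

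### 4.2 An efficient solution

Every road is obtained from a plain one by a sequence of *splits*, each of which replaces a plain road by a split road with plain pieces.

**Lemma 5.** *The start state defined by a road has $C^*\le H+2\sum(r_1+k-2)$, where the sum is over the road's splits and $k$ is the order of the split.*

*Proof:* For each split we define *connectors*. One runs from the cell $(0,1)$ of $J_0$ straight to $o_1$. For $2\le i\le k$, another is the single step to $o_i$ from the preceding cell on its axis. By Lemma 4(c), that cell is in the last ring of $J_{i-2}$. The connectors of the split have total length $r_1+k-2$.

Every ring except the first now has exactly one connector leading to its gate, and this connector starts in an earlier ring. The interior cells of connectors belong to no ring, because the pieces' boxes are disjoint at every level.

Make a lap of the first ring. Whenever the blank reaches the start of a connector, pause the lap, walk along the connector, treat the ring at its end recursively, and walk back. By induction, the recursive call changes only non-gate cells of the rings it solves. The walk back therefore undoes the walk out, and the paused lap can continue. In total, each ring is lapped once and each connector is walked twice. ∎

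### 4.3 Proof of Theorem 3

A split of order $k$ leaves the total length of the pieces along the road's axis unchanged. On the other axis it adds roads of total length $r_{k-1}-r_1$, and the spur. It therefore increases $H$ by
$$A_k=r_{k+1}+r_{k-1}+O(1).$$
It leaves the existing values $e_i$ unchanged and adds new ones whose sum is
$$E_k=r_1+\dots+r_k-1 .$$

As $k\to\infty$ with $W$ fixed, $r_{k+1}/r_k\to\lambda$. Hence
$$A_k\sim\Big(\lambda+\frac1\lambda\Big)r_k,\qquad 2E_k\sim\frac{2\lambda}{\lambda-1}\,r_k=(W+1)r_k,$$
and
$$\frac{2E_k}{A_k}\to\frac{(W+1)(W^2-1)}{2(W^2+1)}=\tau(W)-1 .$$
Given $\delta>0$, choose $k_0$ so that for all $k\ge k_0$,
$$2E_k\ge(\tau(W)-1-\delta)A_k\qquad\text{and}\qquad 2(r_1+k-2)\le\delta A_k .$$

Build a road of length $\Delta$ as follows. If some order $k\ge k_0$ is permitted, split with the largest such order and build every piece except the spur by the same rule. Otherwise leave the road plain. Let $H(\Delta)$ be the resulting value of $H$. The increases $A_k$ sum to $H(\Delta)-2\Delta$, so Proposition 2 and Lemmas 4 and 5 give
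$$C\ge H(\Delta)+(\tau(W)-1-\delta)\big(H(\Delta)-2\Delta\big),\qquad C^*\le(1+\delta)H(\Delta). \tag{5}$$

It remains to show that $H(\Delta)/\Delta\to\infty$. Suppose instead that $t=\liminf H(\Delta)/\Delta$ is finite, and note that $t\ge2$.

For large $\Delta$, maximality of the top-level order $k$ gives $r_{k+3}>\eta\Delta$. By (1), $r_{k-1}\ge\alpha\Delta$, where $\alpha=\eta/(2\lambda)^4$. The pieces other than the spur therefore have total length at least $(1+\alpha)\Delta-r_1$.

For any $t'\in(0,t)$ there is an $M$ such that $H(\ell)\ge t'\ell$ for all $\ell\ge M$. Since $r_{i+2}-r_i\to\infty$, the pieces shorter than $M$ have total length bounded independently of $\Delta$. So $H(\Delta)\ge t'(1+\alpha)\Delta-O(1)$. This gives $t\ge(1+\alpha)t'$ for every $t'<t$, a contradiction.

Taking $\delta$ small and then $N=\Delta$ large in (5) proves the theorem. ∎

Approaching $\tau(W)$ in this way takes very large boards, but linear growth in $W$ does not. For $W\ge3$ we have $r_1=2$, and $r_{i+1}=r_i+1$ as long as $r_i<(W-1)/2$. For large $W$, take a single split of order $k\approx W/4$ with $\Delta=\lceil r_{k+1}/\eta\rceil$. Then $C^*=O(W)$ and $C\ge2E_k=\Omega(W^2)$. So $C/C^*=\Omega(W)$ already occurs on boards of side $O(W)$.

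## 5 How Loose Can the F Bound Be?

Since $F\ge Wh(start)$, the F bound is at most $C/h(start)$. It is therefore almost exact on the problems of Theorem 3. We now construct problems on which it removes almost none of $W$'s error.

The failure is not specific to its formula. A **black-box bound** is a function of wA\*'s run (the nodes generated, with their edge costs and $h$-values) that is at least $C/C^*$ for every state space and consistent heuristic. The F bound is one example. Another is $C/f_{min}$, where $f_{min}$ is the least $f$-value on Open at the beginning of the last iteration (Hansen and Zhou 2007).

**Theorem 6.** *For every $W>1$ and $\varepsilon>0$ there is a sliding-tile problem, on a sufficiently large board, with the following property. With Manhattan Distance, reopening and any tie-breaking, wA\* returns a solution with $C/C^*\le1+\varepsilon$, but every black-box bound is at least $W-\varepsilon$.*

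*Proof:* For large $n$, place $2\times2$ rings with gates $(in,jn)$, for $1\le i,j\le n$. Let $T=2n^3+6n^2$, and let $L$ be the least even integer with $(W-1)L>T+2Wn^2$. Add the plain road with $L$ cells as the first ring. Then $h_0=h(start)=L+4n^2=\Theta(n^3)$, and
$$L+T+6Wn^2<Wh_0=L+2n^3+O(n^2). \tag{6}$$

**Upper bound on $C$.** Consider the following solution $Q$. The blank laps the long ring, then walks up the $y$-axis to height $n^2$ and back. At each height $jn$ on the way up, it walks right to $x=n^2$, lapping each small ring when it reaches the gate, and walks back to the axis. The cost of $Q$ is $L+T$.

Along $Q$, $f^W$ decreases during the first lap. After that, the small rings contribute at most $4n^2$ to $h$ and the blank's walk contributes at most $2n^2$. By (6), every node of $Q$ after the start has $f^W<Wh_0$.

On any iteration after the first, consider the first state of $Q$ that has not been expanded with a $g$-value at most its cost along $Q$. Because wA\* reopens states, this state is on Open with such a $g$-value. So every node selected after the start has $f^W<Wh_0$. Hence $F=Wh_0$ and $C\le Wh_0$.

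**Lower bound on $C^*$.** In any solution the blank visits every small ring. Let $V$ be the set of cells with $y\ge2$ that it visits or that belong to a small ring. Contract rows 0 and 1 to a single root. Then $V$ and the root form a connected graph, which has a spanning tree with $|V|$ edges.

For $s\in\{0,\dots,n-1\}$, cut the plane into $n\times n$ squares along the lines $x\equiv s+\frac12$ and $y\equiv s+\frac12\pmod n$. The $n(n-1)$ gates with $j\ge2$ lie in different squares, none of which meets rows 0 or 1. So at least $n(n-1)$ tree edges are cut. Each edge is cut for exactly one $s$, so $|V|\ge n^2(n-1)$.

The first visit to a cell outside the rings is a bad move. Therefore
$$C^*\ge h_0+2\big(|V|-4n^2\big)\ge L+2n^3-6n^2=Wh_0-O(n^2).$$
As $n\to\infty$, it follows that $C/C^*\to1$ and $C/h_0\to W$.

**Lower bound on black-box bounds.** We use an adversary argument in the style of Dechter and Pearl (1985). Let $w$ be the state reached from the start by moving the blank up. This move is bad, so $Wh(w)=W(h_0+1)>F$ and $w$ is never expanded.

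Modify the state space by adding a path of $h_0+1$ unit edges from $w$ to the goal, through new states along which $h$ falls by 1 per edge. The heuristic remains consistent. Neither end of the new path is expanded, so the run is unchanged, but the optimal cost is now at most $h_0+2$. Every black-box bound is therefore at least $C/(h_0+2)$, which tends to $W$. ∎

Holte et al. score the F bound by a quantity $\rho$, which is 0 when the bound is exact and 1 when it is no better than $W$. On these problems $\rho\to1$ for every $W>1$.

## 6 Why is the Pancake Puzzle Different?

Holte et al. observed better solution quality on the pancake puzzle than on the 15-puzzle. In the worst case, over all puzzle sizes, the difference grows without bound as $W$ increases.

A *gap* is a pair of neighbouring pancakes whose sizes are not consecutive, where the plate counts as the largest pancake. The GAP heuristic counts the gaps (Helmert 2010). Valenzano and Yang (2017) showed that it can always be reduced within three flips. The next result follows from this local structure, and we include the short argument for the version we need.

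**Proposition 7.** *On any pancake problem with the GAP heuristic, for every $W>1$, with any tie-breaking and with or without reopening, $C\le3h(start)$. Hence, unless the start is the goal, $C/C^*$ and the F bound are both at most 3.*

*Proof:* A flip changes only one neighbouring pair. So it changes $h$ by at most 1, and a flip made at a gap does not increase $h$.

Let $t$ be the largest pancake that is out of place. There is a gap between positions $t$ and $t+1$, and one of three cases applies.

- If $t$ is on top, flipping at that gap closes it.
- If $t$ is not on top and has a gap below it, flipping there brings $t$ to the top.
- Otherwise $t$ rests on $t-1$ and has a gap above it. Flipping at the first gap below $t$ produces the previous case.

So from every non-goal state there is a path of at most three flips along which $h$ is constant until the last flip lowers it.

Let $x_j$ be the first node selected with $h\le j$. For $0\le j\le h(start)$ it has $h=j$. For $j\ge1$, apply Lemma 1 to the above path from $x_j$. Every node selected after $x_j$ and before $x_{j-1}$ has $f^W\le g(x_j)+2+Wj$. The parent of $x_{j-1}$ has $h=j$, so it is either $x_j$ or one of these nodes. Thus $g(x_{j-1})\le g(x_j)+3$. Since $x_0$ is the goal, $C\le3h(start)$. ∎

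## 7 Conclusions

On the sliding-tile puzzle with Manhattan Distance, the best suboptimality bound for wA\* that holds for all board sizes lies between $\tau(W)$ and $W$. At $W=1.5$, for example, it lies between 1.48 and 1.5. The lower bound holds even when the heuristic is almost exact at the start state, and changing the tie-breaking rule or switching off reopening does not help. On other problems in the same domain, wA\* with reopening is almost optimal, but no black-box bound can certify appreciably less than $W$.

These results do not conflict with the experiments of Korf or Holte et al., which used the $4\times4$ board. They show that an explanation of those experiments must use the size of the board or the distribution of the problems, and cannot rest on the rules of the puzzle alone.

We have not determined the exact worst case. The gap between $\tau(W)$ and $W$ is of order $(W-1)^3$ near $W=1$ and approaches a factor of two for large $W$.

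## Appendix A: wA\* solves the rings of a layout one at a time

This appendix proves Proposition 2.

**Lemma 8.** *Suppose some rings, with $G$ cells in total, are intact, and the blank moves into a cell $q$ of one of them. Then the move is bad, and afterwards $h\ge G+|q|$.*

*Proof:* The tile at $q$ leaves a rectangle that contains its home, so the move is bad. Before the move, let the blank be at $p$. The vectors (home $-$ position) sum to $p$ over all tiles, and to zero over each intact ring. So the tiles outside these rings contribute at least $|p|\ge|q|-1$ to $h$, and the move adds 1. ∎

Let $H_i=\sum_{j\ge i}L_j$, and let $s_1$ be the start state. For $i>1$, take the state in which $K_i,\dots,K_m$ are intact and all other tiles are home, and let $s_i$ be the result of walking the blank along $P_i$. Then $h(s_i)=H_i+|p_i|$.

The **descent** from $s_i$ is the lap of $K_i$ followed by the walk back along $P_i$. The **retreat** is the walk back without the lap.

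Every sequence of good moves from $s_i$ is a prefix of one of these two. To see this, note that entering an intact ring is bad. In every state along the descent or the retreat, each tile outside the intact rings is within distance 1 of home, with the single exception of the tile at $c_1$ in $s_i$. Moving that tile begins the lap. Any other tile can make a good move only if the blank is at its home.

For $i<m$, let $S_i$ be the $e_i$ cells of $P_{i+1}$ after $z_i$. If $d\in D_i$ is in $S_i$ or adjacent to it, then $|p_{i+1}-d|\le e_i$, so (L3) forces $d=z_i$. Thus $S_i$ is disjoint from $D_i$ and can be entered from $D_i$ only by the step from $z_i$.

The **canonical sequence** follows the descent until the blank moves onto $z_i$, and then makes $e_i$ bad moves along $S_i$. From the last move of the lap onwards, the descent retraces $P_i^+$, so the canonical sequence ends in $s_{i+1}$.

Give each $s_i$ the $g$-value obtained by concatenating canonical sequences, and let $\phi_i$ be its $f^W$-value. Since $f^W=f+(W-1)h$,
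$$\phi_i=f(s_i)+(W-1)(H_{i+1}+L_i+|p_i|),$$
$$\phi_{i+1}=f(s_i)+(W-1)(H_{i+1}+b_i).$$
So (L2) says that $\phi_{i+1}<\phi_i$.

**Lemma 9.** *Consider a sequence of moves from $s_i$ whose last move is the first to take the blank into $K_{i+1}\cup\dots\cup K_m$. The resulting node $\nu$ has $f^W(\nu)\ge\phi_{i+1}$, with equality only for the canonical sequence.*

*Proof:* Let $q$ be the blank's final cell and $d$ the last cell of $D_i$ it visits. The blank visits at least $|q-d|$ distinct cells outside $D_i$. The first visit to each is bad, either because the tile there is home or, for the last move, by Lemma 8. So $f(\nu)\ge f(s_i)+2|q-d|$. Lemma 8 also gives $h(\nu)\ge H_{i+1}+|q|$. Therefore
$$f^W(\nu)\ge f(s_i)+(W-1)\big(H_{i+1}+\beta(d,q)\big)\ge\phi_{i+1}.$$

Suppose equality holds. By (L3), $(d,q)=(z_i,p_{i+1})$, and there are exactly $e_i$ bad moves. So exactly $e_i$ cells outside $D_i$ are visited. They connect $z_i$ to $p_{i+1}$, so they are the straight segment $S_i$.

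Once in $S_i$, the blank can only move forwards or backwards. Its first backward step would return a tile to its home, and that tile would have to be displaced again, which is an extra bad move. So the sequence consists of good moves followed by the walk along $S_i$.

If the good moves were a prefix of the retreat, possibly empty, then $h(\nu)=H_{i+1}+L_i+|q|$ and equality would fail. Hence they follow the descent, and the sequence is canonical. ∎

*Proof of Proposition 2:* We show by induction on $i$ that wA\* selects the node that reaches $s_i$ by canonical sequences, and that $K_i,\dots,K_m$ are intact in every state selected before it. This is trivial for $i=1$. Assume it for $i$. When $s_i$ is selected, every other node on Open has $f^W\ge\phi_i$. Call these nodes *old*.

**The descent is forced.** If $i>1$, the first move of the retreat returns to the state of $s_i$'s parent, so that child is discarded. Each state of the descent is one that has not been selected before, because $K_i$ is not intact in it. When it is generated, its $f^W$-value is below its parent's, and hence below that of every other node on Open. So it is kept and is selected next. If $i=m$, the descent reaches the goal.

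**The next ring is reached canonically.** Let $i<m$. Apply Lemma 1 to the last $e_i$ moves of the canonical sequence. The states they reach have not been selected, since $K_i$ is not intact in them and the blank is outside $D_i$. Their $f^W$-values increase to $\phi_{i+1}$. So from the moment the descent has passed $z_i$ until $s_{i+1}$ is selected, every selected node has $f^W\le\phi_{i+1}<\phi_i$. In particular, no old node is selected.

Let $\nu$ be the first node selected with the blank in $K_{i+1}\cup\dots\cup K_m$. It exists because wA\* eventually reaches the goal, and it is selected no later than $s_{i+1}$. So $f^W(\nu)\le\phi_{i+1}$, and $\nu$ is a descendant of $s_i$. Its ancestors were selected earlier, so none of them has the blank in these rings. By Lemma 9, $\nu$ is $s_{i+1}$, reached by the canonical sequence. This completes the induction.

The solution returned has exactly $\sum_{i<m}e_i$ bad moves, so $C=H+2\sum_{i<m}e_i$. ∎

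## References

Chen, J.; Sturtevant, N. R.; Doyle, W.; and Ruml, W. 2019. Revisiting suboptimal search. In *SoCS*.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32(3):505–536.

Demaine, E. D., and Rudoy, M. 2018. A simple proof that the $(n^2-1)$-puzzle is hard. *Theoretical Computer Science* 732. arXiv:1707.03146.

Hansen, E. A., and Zhou, R. 2007. Anytime heuristic search. *JAIR* 28:267–297.

Helmert, M. 2010. Landmark heuristics for the pancake problem. In *SoCS*.

Holte, R. C.; Majadas, R.; Pozanco, A.; and Borrajo, D. 2019. Error analysis and correction for Weighted A\*'s suboptimality. In *SoCS*. Extended version: arXiv:1905.11346.

Korf, R. E. 1993. Linear-space best-first search. *Artificial Intelligence* 62(1):41–78.

Likhachev, M.; Gordon, G.; and Thrun, S. 2003. ARA\*: Anytime A\* with provable bounds on sub-optimality. In *NIPS*.

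Pohl, I. 1970. Heuristic search viewed as path finding in a graph. *Artificial Intelligence* 1:193–204.

Valenzano, R., and Yang, D. S. 2017. A formal characterization of the local search topology of the gap heuristic. arXiv:1705.04665.
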